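# Circles in the Scaled Relative Graph and the Solvability of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an operator on a real Hilbert space whose scaled relative graph lies in a compact set $G$ with $0\notin G$. For Gâteaux differentiable operators, and for B-differentiable operators, we show that $G$ forces surjectivity exactly when it contains no circle that is centered on the real axis and encloses the origin. The set $G$ need not be convex in any sense, and it may surround the origin. Without differentiability, we prove the same criterion when $G$ lies in a narrow annulus. For general $G$ without such a circle, we rule out ranges that are porous or have a Lipschitz boundary point, but surjectivity of arbitrary nonsmooth operators remains open. For operators whose derivative has a given modulus of continuity, we also determine, for every $G$, the optimal dimension-free linear rate of deterministic methods.

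## 1 Introduction

This paper asks when the Scaled Relative Graph (SRG) of Hannah, Ryu, and Yin [13, 22] guarantees that an equation $Ax=b$ has a solution, and how fast that solution can be found. The SRG $\mathcal G(A)$ is a nonlinear counterpart of the spectrum, and it encodes injectivity and Lipschitz bounds exactly. The spectrum, however, also records failures of surjectivity. The rules of [13] do not address surjectivity, although every resolvent method depends on it.

Some obstruction must exist. The unilateral shift on $\ell^2$ is not surjective, and the closure of its SRG is the unit circle. We show that, for wide classes of nonlinear operators, a round circle is the only obstruction.

Call $G\subset\mathbb C\setminus\{0\}$ a *region* if it is nonempty, compact, and symmetric about the real axis. A *surrounding circle* is a circle with diameter $[-b,a]$, where $a,b>0$. A region is *circle-free* if it contains no surrounding circle. It is *narrow* if $\max_G|z|\le 1.005\min_G|z|$. The other terms below are defined in Section 2.

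**Theorem 1** *Let $G$ be a region.*

1. *If $G$ is not circle-free, some linear operator on $\ell^2$ with SRG in $G$ is not surjective.*
2. *Let $G$ be circle-free, and let $A:\mathbb H\to\mathbb H$ satisfy $\mathcal G(A)\subseteq G$. Then $A$ is bijective under any one of the following conditions:*
   - *(a) $A$ is Gâteaux differentiable everywhere;*
   - *(b) $A$ is B-differentiable outside a countable set;*
   - *(c) $G$ is narrow.*
3. *For $G$ and $A$ as in part 2, with none of (a)–(c) assumed, the range of $A$ is not porous near any of its points and has no Lipschitz boundary point.*

We do not know whether (a)–(c) can be dropped from part 2. Part 3 limits what a counterexample could look like.

The same circles decide whether a solution can be computed at a rate independent of the dimension. For a region $K$, let $E_n(K)$ be the infimum of $\max_K|p|$ over real polynomials with $\deg p\le n$ and $p(0)=1$. Define

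$$\rho(K)=\inf_{n\ge1}E_n(K)^{1/n},\qquad \rho_*(G)=\sup\{\rho(K)\mid K\subseteq G\text{ is a hyperbolically convex region}\}.$$

**Theorem 2** *Let $G$ be a region. Consider deterministic methods that access $A$ only through its values.*

1. *We have $\rho_*(G)\le1$, with strict inequality if and only if $G$ is circle-free.*
2. *Let $\rho_*(G)<\rho<1$, and let $\omega$ be a modulus of continuity. There are a method and a constant $C$, depending only on $G,\rho,\omega$, with the following property. Let $\dim\mathbb H\ge3$, and let $A$ be Fréchet differentiable with $\mathcal G(A)\subseteq G$ and $\|DA(x)-DA(y)\|\le\omega(\|x-y\|)$. For any starting point $x^0$ and $\varepsilon\in(0,1]$, the method finds $x$ with $\|Ax\|\le\varepsilon$ in at most*
$$C(1+\|Ax^0\|)+\frac{\log(1/\varepsilon)}{\log(1/\rho)}$$
*evaluations.*
3. *For every method and every $N\ge1$, there is a finite-dimensional affine $A$, with $\mathcal G(A)\subseteq G$ and $\|A0\|=1$, for which the output $x$ after $N$ evaluations satisfies $\|Ax\|\ge\rho_*(G)^N$.*
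4. *If $G$ is circle-free and narrow, some method halves the residual $\|Ax\|$ of every operator with SRG in $G$, differentiable or not, in a number of evaluations depending only on $G$.*

For smooth operators, then, the optimal rate is set by the hyperbolically convex sets *inside* the region. It can be far better than the rate $\rho(G)$ of the region itself (Examples 1 and 2).

Earlier solvability conditions leave a path from $0$ to $\infty$ outside the SRG. This is so for strong monotonicity [18], for the resolvents used with cohypomonotone operators [1], and for separation along a ray [6]. On complex spaces, Zarantonello [23] gave a criterion in terms of the numerical range, which is a different object. The closest work is that of Pates [20]. Following [15], he proved that the SRG of a linear operator is hyperbolically convex in dimension at least three, and related it to the spectrum. The linear case of Theorem 1 follows from his results, and case (a) is a short step from there. The main work is in the nonsmooth statements, where neither a convex SRG nor a derivative at the relevant point is available.

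The factor $\rho(K)$ is classical for linear systems [7], and it gives local rates for smooth games with a prescribed spectral shape [2]. Theorem 2 combines it with the convexity of linear SRGs and standard Newton–Krylov ideas [5].

## 2 Operators

This section fixes notation and treats linear operators. Throughout, $\mathbb H$ is a nonzero real Hilbert space, $G$ is a region, $m=\min_G|z|$, and $L=\max_G|z|$.

**Slopes.** For $p=(u,v)\in\mathbb H^2$ with $u\ne0$, the *slope* $s(p)$ is the point of the closed upper half-plane with

$$\operatorname{Re}s(p)=\frac{\langle u,v\rangle}{\|u\|^2},\qquad |s(p)|=\frac{\|v\|}{\|u\|}.$$

The SRG of $A:\mathbb H\to\mathbb H$ consists of the slopes $s(y-x,Ay-Ax)$, $x\neq y$, and their conjugates.

Call $p$ *admissible* if $p=0$, or if $u\neq0$ and $s(p)\in G$. Real multiples and limits of admissible vectors are admissible. We have $\mathcal G(A)\subseteq G$ exactly when all differences of points of $\operatorname{graph}(A)$ are admissible. In that case

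$$m\|x-y\|\le\|Ax-Ay\|\le L\|x-y\|. \tag{1}$$

Thus $A$ is a homeomorphism onto its range $M=A(\mathbb H)$, and $M$ is closed. In finite dimensions $M$ is also open, by invariance of domain, so $M=\mathbb H$. In proving parts 2 and 3 of Theorem 1, we may therefore assume $\dim\mathbb H=\infty$.

**Differentiability.** Gâteaux derivatives are understood to be bounded and linear. If $\mathcal G(A)\subseteq G$, every Gâteaux derivative of $A$ has SRG in $G$, since limits of admissible vectors are admissible.

Following Robinson [21], $A$ is *B-differentiable* at $x$ if $A(x+u)=Ax+D(u)+o(\|u\|)$ for some positively homogeneous map $D$. This allows kinks. For example, projections onto balls and half-spaces are B-differentiable, as are sums and compositions of Lipschitz B-differentiable maps.

**Ranges.** A closed set $M$ is *porous near* $y_0\in M$ if there are $\delta,r_0>0$ with the following property. Whenever $y\in M$, $\|y-y_0\|\le r_0$, and $0<r\le r_0$, some $w$ satisfies $\|w-y\|\le r$ and $\operatorname{dist}(w,M)\ge\delta r$. We call $M$ *porous* if this holds for all $y\in M$ and $r>0$.

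A point of $\partial M$ is a *Lipschitz boundary point* if, near it, $M$ coincides with $\{w+te\mid w\perp e,\ t\ge\varphi(w)\}$ for a unit vector $e$ and a Lipschitz function $\varphi:e^\perp\to\mathbb R$.

**Hyperbolic convexity.** Let $\Lambda(z)=(\operatorname{Re}z,|z|^2)$. A set $K$ symmetric about the real axis is *hyperbolically convex* if $\Lambda(K)$ is convex. The circle with diameter $[-b,a]$ has the equation $|z|^2=(a-b)\operatorname{Re}z+ab$. It is therefore the preimage under $\Lambda$ of the segment from $\Lambda(-b)$ to $\Lambda(a)$.

We use Brickman's theorem [4]: for two real quadratic forms on $\mathbb R^n$, $n\ge3$, the joint range over the unit sphere is convex. The next two lemmas are essentially in [20].

**Lemma 1** *Let $W\subseteq\mathbb H^2$ be a subspace of admissible vectors with $\dim W\ge3$. Then $\Lambda(s(W\setminus\{0\}))$ is convex.*

*Proof* Any two vectors of $W$ lie in a three-dimensional subspace of $W$. Give that subspace the norm $\|(u,v)\|=\|u\|$, and apply Brickman's theorem to $\langle u,v\rangle$ and $\|v\|^2$. □

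**Lemma 2** *Let $\dim\mathbb H\ge3$, and let $T$ be linear with $K=\overline{\mathcal G(T)}\subseteq G$. Then $K$ is hyperbolically convex. For $z$ in the unbounded component of $\mathbb C\setminus K$, the complexification of $T$ satisfies*

$$\|(T-z)^{-1}\|\le 1/\operatorname{dist}(z,K).$$

*If $G$ is circle-free, then $T$ is invertible.*

*Proof* Convexity follows from Lemma 1. Let $\xi=u+iv$ be a complex unit vector. Then

$$\operatorname{Re}\langle T\xi,\xi\rangle=\langle Tu,u\rangle+\langle Tv,v\rangle,\qquad \|T\xi\|^2=\|Tu\|^2+\|Tv\|^2.$$

By convexity, this pair of numbers equals $\Lambda(\zeta)$ for some $\zeta\in K$. Cauchy–Schwarz gives $|\operatorname{Im}\langle T\xi,\xi\rangle|\le|\operatorname{Im}\zeta|$. Hence

$$\|(T-z)\xi\|^2\ge|\zeta|^2-2\operatorname{Re}z\operatorname{Re}\zeta-2|\operatorname{Im}z||\operatorname{Im}\zeta|+|z|^2\ge\operatorname{dist}(z,K)^2.$$

Boundary points of the spectrum are approximate eigenvalues, so they lie in $K$. The spectrum therefore misses the unbounded component of $\mathbb C\setminus K$, and the bound follows.

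If $K$ contained both a positive and a negative number, it would contain a surrounding circle. So when $G$ is circle-free, a closed real half-axis misses $K$. Then $0$ lies in the unbounded component. □

**Example 1 (square frame)** Let

$$G=\{z\mid 1\le\max(|\operatorname{Re}z|,|\operatorname{Im}z|)\le1.4\}.$$

A surrounding circle in $G$ would enclose the inner square, so its radius would be at least $\sqrt2>1.4$. Thus $G$ is circle-free and $\rho_*(G)<1$ by Theorem 2. Yet $G$ separates $0$ from $\infty$, so $\rho(G)=1$ by the maximum principle.

The SRG of a single operator can go all the way around this frame. Let $\lambda$ be a smooth periodic curve in the interior of $G$ that winds around $0$. On a complex Hilbert space, viewed as real, put

$$Ax=\lambda_x x,\qquad \lambda_x=\lambda\big(\eta\log(1+\|x\|^2)\big).$$

For $\|y\|\le\|x\|$,

$$\|Ax-Ay-\lambda_x(x-y)\|=|\lambda_x-\lambda_y|\,\|y\|\le2\eta\max|\lambda'|\,\|x-y\|.$$

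So $\mathcal G(A)\subseteq G$ for small $\eta>0$. Taking $y=-x$ shows that $\mathcal G(A)$ contains the whole curve.

## 3 Tangents

Translating and magnifying the graph of an operator do not change its SRG. In this section we pass to limits of these operations and look for straight lines in the limiting graphs.

### 3.1 Construction

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $\mathbb H'$ consists of the classes $[u_n]$ of bounded sequences, with inner product $\lim_{\mathcal U}\langle u_n,v_n\rangle$, modulo sequences of norm zero. It is a Hilbert space containing $\mathbb H$ [14]. Choose scales $r_n>0$.

1. **Tangent of a set.** For base points $y_n\in S$, let $S'$ consist of the classes of all bounded sequences $((w_n-y_n)/r_n)$ with $w_n\in S$.
2. **Tangent of a map.** For a Lipschitz map $R$ between Hilbert spaces and base points $x_n$, let
$$R'[u_n]=\left[\frac{R(x_n+r_nu_n)-Rx_n}{r_n}\right].$$
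3. **Iterated tangent.** Apply the construction finitely many times, possibly zero.

The base points may vary with $n$. The following facts are immediate from the definitions.

- We have $R'0=0$, and the Lipschitz constant does not increase. The graph of $R'$ is the corresponding tangent of the graph of $R$.
- If $R$ is bi-Lipschitz on $S$, it carries the tangents of $S$ to the corresponding tangents of $R(S)$.
- If $\mathcal G(A)\subseteq G$, then $\mathcal G(A')\subseteq G$. The range of $A'$ is the tangent $M'$ with base points $Ax_n$.
- Tangents of porous sets are porous. Tangents of hyperplanes are hyperplanes. Tangents of closed half-spaces at boundary points are closed half-spaces.
- If $S$ is *invariant along* $p$, meaning $S+\mathbb Rp=S$, then so is $S'$.

### 3.2 Splitting off a line

A Lipschitz map is nearly affine along a chord that nearly attains its Lipschitz constant. This idea comes from differentiability theory [3, 11]. We need the following form of it.

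**Lemma 3 (Splitting Lemma)** *Let $R$ be a map between Hilbert spaces with least Lipschitz constant $\ell\in(0,\infty)$. There are a tangent $R'$ and unit vectors $u,v$ such that, for all $w$ and all $t\in\mathbb R$,*

$$\langle R'w,v\rangle=\ell\langle w,u\rangle,\qquad R'(w+tu)=R'w+t\ell v.$$

*In particular, every real-valued Lipschitz function has a linear tangent.*

*Proof* Normalize $\ell=1$. For $n\ge2$, choose $a_n\neq b_n$ with

$$\|Rb_n-Ra_n\|\ge(1-n^{-2})d_n,\qquad d_n=\|b_n-a_n\|.$$

Let $u_n$ and $v_n$ be the unit vectors along $b_n-a_n$ and $Rb_n-Ra_n$. Take base points $x_n=(a_n+b_n)/2$ and scales $r_n=d_n/n$. Put $u=[u_n]$ and $v=[v_n]$.

The function $t\mapsto t-\langle R(x_n+tu_n),v_n\rangle$ is nondecreasing. Over the interval $|t|\le nr_n/2$, it increases by at most $r_n/n$. Hence $\langle R'(tu),v\rangle=t$ for all $t$, and so

$$|\langle R'w,v\rangle-t|\le\|w-tu\|\qquad\text{for all }w,t.$$

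Letting $t\to\pm\infty$ gives $\langle R'w,v\rangle=\langle w,u\rangle$. The vector $R'(w+tu)-R'w$ therefore has component $t$ along $v$. Its norm is at most $|t|$, so it equals $tv$. □

### 3.3 Turning the projection

Define $\pi_\theta:\mathbb H^2\to\mathbb H$ by

$$\pi_\theta(u,v)=v\cos\theta-u\sin\theta.$$

On the graph of an operator, $\pi_0$ gives the range and $\pi_{\pm\pi/2}$ gives the domain, up to sign. We have $\|\pi_\theta-\pi_{\theta'}\|\le|\theta-\theta'|$. Expanding the square shows that, for $p=(u,v)$ with $u\neq0$,

$$\|\pi_\theta p\|=\|u\|\,|s(p)\cos\theta-\sin\theta|. \tag{2}$$

Let $k\in\{0,1\}$. A set $Z\subseteq\mathbb H^2$ is *$k$-flat at $\theta$* if $\pi_\theta$ is a bi-Lipschitz map of $Z$ onto a closed affine subspace of codimension $k$. This property passes to tangents.

**Lemma 4 (Turning Lemma)** *Let $Z$ be $k$-flat at one endpoint of a compact interval $J$, and let $\epsilon>0$. Then $Z$ has an iterated tangent for which one of the following holds.*

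1. *It is $k$-flat at the other endpoint of $J$.*
2. *It is invariant along a unit vector $p$ with $\|\pi_\theta p\|<\epsilon$ for some $\theta\in J$.*

*Proof* We cross $J$ in finitely many steps of length at most $\epsilon/2$, replacing $Z$ by a tangent when needed. Suppose the current set $Z$ is $k$-flat at $\theta$. Translate it so that $0\in Z$. Let $P=\pi_\theta Z$, let $R:P\to Z$ be the inverse of $\pi_\theta|_Z$, and let $\ell$ be the least Lipschitz constant of $R$.

Suppose $\ell>1/\epsilon$. Lemma 3 gives a tangent $Z'=R'(P')$ that is invariant along a unit vector $v$. Since $\pi_\theta R'$ is the identity, $\ell\,\pi_\theta v=u$. So $\|\pi_\theta v\|=1/\ell<\epsilon$, and alternative 2 holds.

Suppose instead that $\ell\le1/\epsilon$, and let $\theta'$ be the next angle. Then $\pi_{\theta'}R=I+g$, where $g:P\to\mathbb H$ is $\frac12$-Lipschitz. Thus $\pi_{\theta'}$ is bi-Lipschitz on $Z$. By the contraction principle, $I+\operatorname{Proj}_Pg$ is a bi-Lipschitz bijection of $P$.

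If $k=0$, this shows that $Z$ is $0$-flat at $\theta'$. If $k=1$, it shows that $\pi_{\theta'}Z$ is the graph of a Lipschitz function $\varphi:P\to P^\perp\cong\mathbb R$. By Lemma 3, $\varphi$ has a linear tangent. The tangent of $Z$ with the corresponding base points and scales is $1$-flat at $\theta'$.

If the first case never occurs, we reach the other endpoint and alternative 1 holds. □

## 4 Proving Surjectivity with the SRG

In Sections 4.1–4.4, $\mathbb H$ is infinite-dimensional, $A:\mathbb H\to\mathbb H$ satisfies $\mathcal G(A)\subseteq G$, and $M$ is the range of $A$.

### 4.1 Gâteaux Differentiable Operators

This case combines Lemma 2 with Ekeland's argument for inverse function theorems [9].

**Proposition 1** *If $G$ is circle-free and $A$ is Gâteaux differentiable, then $M=\mathbb H$.*

*Proof* Fix $b$ and put $f(x)=\|Ax-b\|$. Since $f$ is continuous and bounded below, Ekeland's variational principle [8] gives $x$ such that

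$$f(y)\ge f(x)-\tfrac m2\|y-x\|\qquad\text{for all }y.$$

Let $r=Ax-b$. By Lemma 2, the equation $DA(x)u=-r$ has a solution, and $\|u\|\le\|r\|/m$. As $t\downarrow0$,

$$(1-t)\|r\|+o(t)=f(x+tu)\ge(1-t/2)\|r\|.$$

Hence $r=0$. □

### 4.2 B-Differentiable Operators

The point supplied by Ekeland's principle may be a kink, so we need a different argument. We find a tangent that is conical about every point above the boundary of its range. As in Federer's dimension reduction [10], a cone with two vertices splits off a line.

**Proposition 2** *If $A$ is B-differentiable outside a countable set and $M\ne\mathbb H$, then $A$ has a tangent that is linear and not surjective. Consequently $G$ is not circle-free.*

*Proof* **Step 1: choice of the tangent.** Let $Y=A^{-1}(\partial M)$, a nonempty closed set. It has no isolated points. Indeed, if $w$ were isolated in $\partial M$, a punctured ball around $w$ would lie either in $M$ or in its complement. In the first case $w$ is interior to $M$. In the second it is isolated in $M$. Both are impossible.

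Fix $n$. For $j\ge1$, let $F_j$ be the closed set of all $x\in Y$ such that

$$\|A(x+tu)-(1-t)Ax-tA(x+u)\|\le\|u\|/n \tag{3}$$

whenever $t\in[0,1]$ and $\|u\|\le1/j$. These sets cover all but countably many points of $Y$. By Baire's theorem, some $F_j$ contains a neighborhood in $Y$ of a point $\bar x\in Y$.

Choose $y_n\notin M$ close to $A\bar x$, and put

$$r_n=\operatorname{dist}(y_n,M)=\operatorname{dist}(y_n,\partial M)>0.$$

Choose $x_n\in Y$ with $\|Ax_n-y_n\|\le2r_n$. As $y_n$ approaches $A\bar x$, we have $r_n\to0$ and, by (1), $x_n\to\bar x$. We can therefore choose $y_n$ so that (3) holds for all $x\in Y$ with $\|x-x_n\|\le nr_n$ and all $\|u\|\le nr_n$.

Form the tangents $A'$, $Y'$, and $M'$ with these base points and scales. The point $[(y_n-Ax_n)/r_n]$ has distance at least $1$ from $M'$. So $M'\neq\mathbb H'$.

**Step 2: splitting.** By (3), every $z\in Y'$ satisfies

$$A'(z+tu)-A'z=t\big(A'(z+u)-A'z\big)$$

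for all $u$ and all $t\in[0,1]$. Rescaling $u$ extends this to all $t\ge0$. Since $0\in Y'$, the map $A'$ is positively homogeneous. Dividing by $t$ and letting $t\to\infty$ gives $A'u=A'(z+u)-A'z$. Thus $Y'$ lies in

$$E=\{z\mid A'(z+u)=A'z+A'u\text{ for all }u\}.$$

The set $E$ is a closed additive subgroup, and it is stable under positive scalars. So it is a closed subspace on which $A'$ is linear. By (1), $P=A'(E)$ is a closed subspace as well.

**Step 3: $\partial M'\subseteq P$.** Let $w\in\partial M'$, and let $\tilde w\notin M'$ be close to $w$. Represent $w$ by points of the rescaled sets $(M-Ax_n)/r_n$. Any representatives of $\tilde w$ lie outside these sets for $\mathcal U$-almost all $n$. The segment between the two representatives then meets $(\partial M-Ax_n)/r_n$. So the segment $[w,\tilde w]$ meets $A'(Y')\subseteq P$. Since $\tilde w$ can be arbitrarily close to $w$, we get $w\in P$.

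**Step 4: $E=\mathbb H'$.** Suppose not. Then $M'\setminus P=A'(\mathbb H'\setminus E)$ is nonempty. By Step 3, it is open and closed in $\mathbb H'\setminus P$. By Step 1, it is not all of $\mathbb H'\setminus P$. So $P$ disconnects $\mathbb H'$. Hence $P$ is a hyperplane and $M'$ is a closed half-space.

For all $x,y$,

$$\operatorname{dist}(A'x-A'y,P)=\inf_{z\in E}\|A'(x+z)-A'y\|.$$

By (1), $A'$ therefore induces a bi-Lipschitz bijection from the Hilbert space $\mathbb H'/E$ onto the closed half-line $M'/P$. This is impossible, because a Hilbert space is topologically homogeneous and a closed half-line is not.

Thus $A'$ is linear and not surjective. By Lemma 2, $G$ is not circle-free. □

### 4.3 Porous Ranges and Lipschitz Boundaries

We now assume no differentiability. The plan is to turn the projection once through the positive slopes and once through the negative slopes. Each attempt must fail, and each failure leaves a line. The two lines survive in a common tangent, where Lemma 1 joins their slopes by an arc.

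The case of a Lipschitz boundary is motivated by the question whether Hilbert space is bi-Lipschitz equivalent to a half-space. Ives [17] showed that this is equivalent to the ball–sphere problem, for which Hamad has proposed a positive solution, as reported in [24]. We do not use these results.

**Proposition 3** *If $M$ is porous near one of its points, or has a Lipschitz boundary point, then $G$ is not circle-free.*

*Proof* Let $J_+=[0,\pi/2]$ and $J_-=[-\pi/2,0]$.

**Step 1: a set that cannot be turned.** Take a tangent of $A$ at the preimage of the given point, with $r_n\to0$, and call it $A$ again.

In the first case, $M$ is now porous. Put $Z=\operatorname{graph}(A)$ and $k=0$. Then $Z$ is $0$-flat at $\pm\pi/2$. No iterated tangent of $Z$ is $0$-flat at $0$, because its image under $\pi_0$ is porous.

In the second case, $M$ is now the epigraph of a Lipschitz function. By Lemma 3, a further tangent makes $M$ a closed half-space. Put

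$$Z=\{(x,Ax)\mid Ax\in\partial M\},\qquad k=1.$$

Then $Z$ is $1$-flat at $0$. Every iterated tangent of $Z$ has the same description, in terms of the corresponding tangent of $A$. None of them is $1$-flat at $\pm\pi/2$. Otherwise the corresponding operator would map the complement of a hyperplane homeomorphically onto an open half-space, although only the latter is connected.

**Step 2: two lines.** Fix $\epsilon>0$. Apply Lemma 4 to $Z$ on $J_+$. The resulting tangent retains the flatness established in Step 1, so we can apply Lemma 4 to it on $J_-$. Alternative 1 is excluded both times. Since invariance passes to tangents, we obtain an iterated tangent $\tilde Z$ that is invariant along two unit vectors $p_\pm$, with

$$\|\pi_{\theta_\pm}p_\pm\|<\epsilon,\qquad\theta_\pm\in J_\pm.$$

Differences of points of $\tilde Z$ are admissible. So $z_\pm=s(p_\pm)\in G$, and the first component of $p_\pm$ has norm at least $(1+L^2)^{-1/2}$. By (2),

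$$|z_\pm\cos\theta_\pm-\sin\theta_\pm|\le\epsilon\sqrt{1+L^2}. \tag{4}$$

**Step 3: an arc.** We claim that

$$[\Lambda(z_-),\Lambda(z_+)]\subseteq\Lambda(G). \tag{5}$$

If $p_+$ and $p_-$ are parallel, then $z_+=z_-$ and there is nothing to prove. Otherwise $W=\operatorname{span}\{p_+,p_-\}$ is a plane, and $\tilde Z+W=\tilde Z$.

The set $\tilde Z$ is $k$-flat at an angle $\theta_0$ from Step 1. Translate it so that $0\in\tilde Z$, and let $R:P\to\tilde Z$ be the inverse of $\pi_{\theta_0}$. Since $P$ is infinite-dimensional, we can pick $w\in P\setminus\pi_{\theta_0}W$.

Lipschitz curves in a Hilbert space are differentiable almost everywhere. So $t\mapsto R(tw)$ has a derivative $q$ at some $t_0$. Since $\pi_{\theta_0}q=w$, we have $q\notin W$. For $p\in W$ and $c\in\mathbb R$,

$$p+cq=\lim_{h\to0}\frac{\big(R((t_0+ch)w)+hp\big)-R(t_0w)}{h}.$$

Each numerator is a difference of points of $\tilde Z$. Hence $W+\mathbb Rq$ is a three-dimensional space of admissible vectors, and Lemma 1 gives (5).

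**Step 4: the circle.** Let $\epsilon\to0$ along a sequence for which $z_\pm$ and $\theta_\pm$ converge. By (4), the limits satisfy $z_\pm\cos\theta_\pm=\sin\theta_\pm$. So $\cos\theta_\pm\ne0$ and $z_\pm=\tan\theta_\pm$. Since $0\notin G$, we have $z_-<0<z_+$. The set $\Lambda(G)$ is closed, so (5) holds in the limit. This says that $G$ contains the circle with diameter $[z_-,z_+]$. □

### 4.4 Narrow Regions

An operator with a narrow SRG is nearly a multiple of an isometry, and hence nearly additive, in the spirit of Hyers and Ulam [16]. This leaves only two possibilities for its range.

**Proposition 4** *If $G$ is narrow, then $M=\mathbb H$ or $M$ is porous.*

*Proof* Scale $A$ so that $m=1$ and $L\le1.005$. On the connected set $\mathbb H\times(0,\infty)$, define the continuous function

$$h(x,r)=\frac1r\sup_{\|w\|\le1}\operatorname{dist}(Ax+rw,M).$$

We claim that $h(x,r)<1/2$ implies $h(x,r)\le0.47$.

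Translate and magnify so that $x=0$, $A0=0$, and $r=1$. Let $\|y\|\le1$. Choose $u$ with $\|Au-y\|<1/2$. Then choose $v$ with $\|Av-2(y-Au)\|<1/2$. By (1), $\|u\|,\|v\|\le3/2$. Moreover,

$$\|Au+\tfrac12Av-y\|<\tfrac14. \tag{6}$$

For weights with $\sum c_i=0$, we have the identity

$$\Big\|\sum_i c_ix_i\Big\|^2=-\sum_{i<j}c_ic_j\|x_i-x_j\|^2.$$

Take the points $(u+\frac12v,\,0,\,u,\,v)$ with weights $(1,\frac12,-1,-\frac12)$. Their weighted sum is zero. Subtract the identity for these points from the identity for their images. By (1), pairs with $c_ic_j>0$ contribute nonpositive terms. Therefore

$$\begin{aligned}
\|A(u+\tfrac12v)-Au-\tfrac12Av\|^2
&\le(L^2-1)\Big(\tfrac14\|v\|^2+\tfrac12\|u-\tfrac12v\|^2+\tfrac12\|u\|^2+\tfrac14\|v\|^2\Big)\\
&\le0.010025\cdot\tfrac{153}{32}<0.22^2.
\end{aligned}$$

Together with (6), this proves the claim.

The set $\{h<1/2\}$ is thus open and closed. If it is empty, $M$ is porous. Otherwise $h<1/2$ everywhere. If some $y$ were outside $M$, we could choose $x$ with $r=\|Ax-y\|<2\operatorname{dist}(y,M)$, and then $h(x,r)>1/2$. So $M=\mathbb H$. □

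### 4.5 Proof of Theorem 1

Suppose $G$ contains a surrounding circle, with center $c$ and radius $r>|c|$. Let $S$ be the unilateral shift on $\ell^2$. Since $S$ is an isometry, the SRG of $cI+rS$ lies in that circle. Its range is orthogonal to the nonzero vector $((-c/r)^j)_{j\ge0}$. This proves part 1.

Part 3 is Proposition 3. In part 2, injectivity follows from (1). Surjectivity follows from Proposition 1 in case (a), from Proposition 2 in case (b), and from Propositions 3 and 4 in case (c). □

### 4.6 Resolvents

The transformation rules for the SRG carry Theorem 1 over to multi-valued operators. Closures are taken in the extended plane.

**Corollary 1** *Let $B:\mathbb H\rightrightarrows\mathbb H$, and let $\alpha\neq\beta$ be real numbers outside $\overline{\mathcal G(B)}$. Suppose $(B-\alpha I)^{-1}$ has full domain and satisfies (a) or (b) of Theorem 1. Suppose that no vertical line or real-centered circle contained in $\overline{\mathcal G(B)}$ separates $\alpha$ from $\beta$. Then $(B-\beta I)^{-1}$ has full domain.*

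*Proof* Let $A=I+(\alpha-\beta)(B-\alpha I)^{-1}$. For $u\in Bx$, it maps $u-\alpha x$ to $u-\beta x$. So it has the same range as $B-\beta I$. By the translation, scaling, and inversion rules [13, Proposition 7], $\mathcal G(A)$ is the image of $\mathcal G(B)$ under $z\mapsto(z-\beta)/(z-\alpha)$. Its closure is therefore a circle-free region, and Theorem 1 applies. □

## 5 Convergence Rates

We now prove Theorem 2, one part in each subsection.

### 5.1 The Rate of a Region

Let $\mathcal K$ be the family of hyperbolically convex regions contained in $G$. It is compact in the Hausdorff metric. The function $K\mapsto\rho(K)$ is an infimum of continuous functions, so it attains its supremum on $\mathcal K$. The polynomial $p=1$ shows that $\rho(K)\le1$.

A surrounding circle is hyperbolically convex, and it has $\rho=1$ by the maximum principle.

Now let $G$ be circle-free and $K\in\mathcal K$. As in Lemma 2, $0$ lies in the unbounded component of $\mathbb C\setminus K$. By Runge's theorem, some polynomial $q$ satisfies $|1-zq(z)|<1$ on $K$. Averaging $q(z)$ with $\overline{q(\bar z)}$ makes its coefficients real. So $\rho(K)<1$, and hence $\rho_*(G)<1$. This proves part 1.

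### 5.2 A Newton–Krylov Method

No single polynomial need work for all derivatives of $A$, as Example 1 shows. A finite list is enough.

**Lemma 5** *Let $\rho_*(G)<\sigma<1$. There is a constant $C_0$ and, for each $n$, a finite set $\mathcal P_n$ of real polynomials with $\deg p\le n$ and $p(0)=1$, such that*

$$\min_{p\in\mathcal P_n}\|p(T)\|\le C_0\sigma^n$$

*for every linear $T$ with $\mathcal G(T)\subseteq G$ on a space of dimension at least three.*

*Proof* For $K\in\mathcal K$, choose $d$ and a real polynomial $p$ with $\deg p\le d$, $p(0)=1$, and $\max_K|p|<\sigma^d$. Choose

$$\max_K|p|<\tau'<\tau<\sigma^d$$

so that the level set $\gamma=\{|p|=\tau\}$ is smooth.

Suppose $\overline{\mathcal G(T)}\subseteq\{|p|<\tau'\}$. By the maximum principle, every component of $\{|p|>\tau'\}$ is unbounded. By Lemma 2, the spectrum of $T$ lies in $\{|p|\le\tau'\}$, and the resolvent is bounded on $\gamma$ independently of $T$. Cauchy's formula on $\gamma$ gives

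$$\|p(T)^j\|\le C_K\tau^j\le C_K\sigma^{dj}\qquad(j\ge0).$$

The members of $\mathcal K$ contained in $\{|p|<\tau'\}$ form a neighborhood of $K$. Finitely many such neighborhoods cover $\mathcal K$. Let $\mathcal P_n$ consist of the corresponding polynomials $p^{\lfloor n/d\rfloor}$. Since $\overline{\mathcal G(T)}\in\mathcal K$ by Lemma 2, the result follows. □

*Proof of Theorem 2, part 2* Choose $\sigma\in(\rho_*(G),\rho)$. Then choose $n\ge1$ with $C_0\sigma^n\le\rho^{n+1}/2$. Let $\delta\in(0,1]$ be a constant fixed below. Given $x$ and $r=Ax\ne0$, one cycle of the method is as follows.

1. Put $h=\min(1,\delta/\|r\|)$ and $v_0=r$.
2. For $0\le j<n$, compute $v_{j+1}=(A(x+hv_j)-r)/h$.
3. Choose $p(z)=1+\sum_{j=1}^nc_jz^j$ in $\mathcal P_n$ to minimize $\|v_0+\sum_jc_jv_j\|$.
4. Put $x^+=x+h\sum_jc_jv_{j-1}$, and evaluate $Ax^+$.

A cycle uses $n+1$ evaluations. Let $T=DA(x)$. We have $\|v_j\|\le L^j\|r\|$ and $h\|r\|\le\delta$. Hence

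$$\|v_{j+1}-Tv_j\|\le\omega(L^j\delta)L^j\|r\|.$$

It follows that $\|v_j-T^jr\|\le o(1)\|r\|$ for $j\le n$. Here $o(1)$ tends to zero with $\delta$, uniformly in $\mathbb H$, $A$, and $x$. Because $\mathcal P_n$ is finite, the chosen polynomial satisfies

$$\|p(T)r\|\le\big(\tfrac12\rho^{n+1}+o(1)\big)\|r\|.$$

The step $x^+-x$ has norm at most a constant times $h\|r\|$. Expanding $A$ at $x$ therefore gives

$$\|Ax^+-(1-h)r-h\,p(T)r\|\le o(1)\,h\|r\|.$$

Fix $\delta$ so small that these estimates imply

$$\|Ax^+\|\le\big(1-h+h\rho^{n+1}\big)\|r\|.$$

While $\|r\|>\delta$, each cycle lowers the residual by at least $\delta(1-\rho^{n+1})$. Afterwards, each cycle multiplies it by at most $\rho^{n+1}$. Counting the evaluations in these two phases gives the stated bound. □

### 5.3 Lower Bound

We use worst-case normal matrices as in [12] and a resisting oracle as in [19].

*Proof of Theorem 2, part 3* Choose $K\in\mathcal K$ with $\rho(K)=\rho_*(G)$. The integral $\int|p|^2d\mu$ is convex in $p$ and linear in $\mu$. By the minimax theorem, some probability measure $\mu$ on $K$ satisfies

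$$\int|p|^2\,d\mu\ge E_N(K)^2\ge\rho_*(G)^{2N}$$

for every real $p$ with $\deg p\le N$ and $p(0)=1$. Only finitely many moments are involved. By Carathéodory's theorem, we may take $\mu=\sum_{i=1}^k\mu_i\delta_{z_i}$.

On $X_0=\mathbb C^k$, viewed as a real space, put $T_0=\operatorname{diag}(z_i)$ and $b=(\sqrt{\mu_i})$. Then $\|b\|=1$, and

$$\|p(T_0)b\|\ge\rho_*(G)^N \tag{7}$$

for all such $p$.

Let $X=X_0\oplus\cdots\oplus X_{N+1}$ be a sum of copies of $X_0$, and let $T$ act as $T_0$ on each. The image under $\Lambda$ of any slope of $T$ is a convex combination of the points $\Lambda(z_i)$. So $\mathcal G(T)\subseteq K$. The hard operator will be

$$Ax=U(TU^{-1}x+b),$$

where $b\in X_0$ and $U$ is an orthogonal map of $X$. It has the same SRG as $T$, and $\|A0\|=1$.

We construct $U$ as the method runs. Put

$$V_j=\operatorname{span}\{b,\dots,T_0^{j-1}b\}\oplus X_1\oplus\cdots\oplus X_j,\qquad V_0=\{0\}.$$

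After $j$ evaluations, $U$ has been defined isometrically on $V_j$. Let $x$ be the next query, or the output if $j=N$. Extend $U$ isometrically to $V_j\oplus X_{j+1}$ so that its range contains $x$. Then extend it isometrically to $V_{j+1}$. Since $TU^{-1}x+b\in V_{j+1}$, the value $Ax$ is now determined, and later extensions do not change it. At the end, extend $U$ to all of $X$.

For the output $x$, the $X_0$-component of $U^{-1}Ax$ is $p(T_0)b$, with $\deg p\le N$ and $p(0)=1$. Now apply (7). □

**Example 2 (sector)** Let $G=\{z\mid m\le|z|\le L,\ |\arg z|\le\alpha\}$ with $0<\alpha<\pi/2$. Let $\mu$ be a probability measure on some $K\in\mathcal K$. Then $\int\Lambda\,d\mu=\Lambda(\zeta)$ for some $\zeta\in K$. Hence

$$\min_{t\in\mathbb R}\int|1-tz|^2\,d\mu=\min_{t\in\mathbb R}|1-t\zeta|^2\le\sin^2\alpha.$$

By the minimax theorem, $\rho_*(G)\le\sin\alpha$, whatever the ratio $L/m$. In contrast, $G$ contains $[m,L]$, so the Chebyshev bound gives

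$$\rho(G)\ge\frac{\sqrt L-\sqrt m}{\sqrt L+\sqrt m},$$

which tends to $1$ as $L/m\to\infty$.

### 5.4 Nonsmooth Operators

Part 4 of Theorem 2 follows from case (c) of Theorem 1 and the next proposition. The proposition also shows that removing conditions (a)–(c) would give a dimension-free linear rate for every circle-free region. Its proof is by compactness and gives no explicit constant.

**Proposition 5** *Suppose every full-domain operator with SRG in $G$, on every Hilbert space, is surjective. Then some method halves the residual of each such operator in a number of evaluations depending only on $G$.*

*Proof* Given $x$ with $Ax\neq0$, replace $A$ by $u\mapsto A(x+\|Ax\|u)/\|Ax\|$. We may thus assume that the current point is $0$ and that $\|A0\|=1$.

Enumerate as $w_1,w_2,\dots$ all finite expressions built from $0$ by applying $A$ and taking rational linear combinations. We claim that, for some $N$ depending only on $G$,

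$$\min_{j\le N}\|Aw_j\|\le1/2$$

for every such $A$. Evaluating these $N$ expressions and keeping the best is then the required method.

Suppose the claim fails. For each $n$, choose a counterexample $A_n:\mathbb H_n\to\mathbb H_n$ with $N=n$. On the ultraproduct of the spaces $\mathbb H_n$, define $\hat A[u_n]=[A_nu_n]$. This is well defined by (1) and $\|A_n0\|=1$. It satisfies $\mathcal G(\hat A)\subseteq G$. Evaluating the expressions for $\hat A$, we have $\|\hat Aw_j\|\ge1/2$ for every $j$.

The closure $V$ of these vectors $w_j$ is a nonzero closed subspace with $\hat A(V)\subseteq V$. The restriction of $\hat A$ to $V$ has SRG in $G$ and has no zero. This contradicts the hypothesis. □
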